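# Cubic Lower Bounds on Tight Formulations for Uncapacitated Lot-Sizing with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a tight formulation of uncapacitated lot-sizing with time windows must be. Over $n$ periods, Wolsey gave linear programs with $O(n^2)$ inequalities for non-inclusive production windows and for unimodal production costs. We show that for general production windows and costs the worst-case number of inequalities is $\Theta(n^3)$.

The lower bound is unconditional and allows any number of extra variables and equations. It holds even if the linear program only has to return the optimal value for one fixed vector of production costs and all nonnegative set-up costs. We prove it for two classes of instances. In the first there are at most $2n$ unit orders, whose windows form a bounded number of non-inclusive families. In the second there are $O(n^2)$ orders, and the production costs have only three valleys.

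For delivery windows with nonnegative storage costs the worst-case size is also $\Theta(n^3)$. Here the lower bound holds for non-speculative costs with time-varying production costs.

**Keywords:** lot-sizing, time windows, extended formulations, extension complexity

## 1 Introduction

In lot-sizing with time windows there are $K$ orders and $n$ periods, and order $k$ has a size $D^k>0$ and a window $[b^k,e^k]\subseteq[1,n]$. With *production* windows (Brahimi [1]) each order has to be made inside its window. With *delivery* windows (Lee et al. [9]) it has to be shipped inside its window, possibly from stock. We study the uncapacitated problems with general costs, $LS-U-TWP$ and $LS-U-TWD$.

Wolsey [14] found tight linear programs with $O(n^2)$ inequalities in the following cases:

- production windows with unimodal, and in particular Wagner-Whitin, costs (Theorem 8 and Corollary 10 of [14]);
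- production windows that are *non-inclusive*, meaning that there is no pair with $b^k<b^l$ and $e^l<e^k$ (Theorem 12);
- delivery windows with constant production costs and nonnegative storage costs (Corollary 14).

He noted that the facility location formulation of $LS-U-TWP$ is not tight in general, and he left the complexity of that problem open. Polynomial algorithms were then given by Hwang [6] for production windows and by Hwang and Jaruphongsa [7] for delivery windows. One might therefore hope that the quadratic formulations extend to the general problems. We show that they do not.

We know of no published lower bound on the size of formulations of these problems. The exponential bounds for knapsack polytopes [12, 5] concern an NP-hard problem, and the lot-sizing bound of Dey and Shah [2] concerns branch-and-bound trees. The simplest tool, a fooling set, cannot give more than $O(n^2)$ for a polytope of dimension $O(n)$ [3].

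We obtain the following results.

i) For $LS-U-TWP$, $\Omega(n^3)$ inequalities are needed on some instances with at most $2n$ orders, all of size one, whose windows split into a bounded number of non-inclusive families (Theorem 5). On these instances the facility location formulation has size $O(n^2)$, so adding $o(n^3)$ inequalities cannot make it tight, whatever new variables they use.

ii) The same bound holds on some instances with $O(n^2)$ orders and a fixed production cost vector with three valleys (Theorem 6). One valley is the unimodal case, in which $O(n^2)$ inequalities suffice for any number of orders.

iii) For $LS-U-TWD$ the same bound holds with costs that satisfy the Wagner-Whitin condition $p_t+h_t\ge p_{t+1}$ (Theorem 8). Thus the stronger assumption of constant production costs in [14] cannot be replaced by this condition.

iv) The exponent is exact: $O(n^3)$ inequalities always suffice for production windows, and also for delivery windows with nonnegative storage costs (Propositions 3 and 9). These formulations apply the method of Martin, Rardin and Campbell [10] to an interval recursion, and they are included to match the lower bounds.

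The lower bounds use Yannakakis' factorization argument [15] and a variant of the unique disjointness matrix of Fiorini et al. [4], whose rectangles we count in the spirit of Kaibel and Weltge [8]. Weighted rectangle counting was recently used for the spanning tree polytope by Pelleriti and Pokutta [11]. The main work is to fit a matrix of nonnegative rank $\Omega(m^6)$ into $O(m^2)$ periods. The matrix requires all fifteen pairs of six numbers to be visible in the set-up variables, while our windows can link set-ups only along non-crossing arcs. We avoid crossings by a version of the familiar trick of exchanging registers through additions.

Section 2 contains the two auxiliary results, which do not involve lot-sizing. Section 3 deals with production windows and Section 4 with delivery windows. Section 5 lists some questions that remain.

## 2 Auxiliary Results

Intervals $[i,j]$ are sets of integers. Throughout, $m\ge1$ is an integer and $U=[0,m-1]^6$.

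### 2.1 Rectangles in a Disjointness Matrix

Let $F=(F_1,\dots,F_6)$ range over the $2^{6m}$ six-tuples of subsets of $[0,m-1]$. For $u\in U$ put $F(u)=|\{i:u_i\in F_i\}|$ and
$$S(F,u)=(F(u)-1)^2 .$$

**Proposition 1** *If $S$ is a sum of $R$ nonnegative matrices of rank at most one, then $R\ge 2^{-17}m^6$.*

**Proof:** The support of each summand is a product set $\mathcal A\times T$ on which $F(u)\neq1$. These sets cover all pairs with $F(u)=0$, and there are $m^6\,2^{6m-6}$ such pairs. It suffices to show that one set $\mathcal A\times T$ contains at most $2^{6m+11}$ of them.

For $F\in\mathcal A$ let $Z(F)=\{u\in T:F(u)=0\}$, and let $Z_i(F)$ be its projection on coordinate $i$. Note that $Z_i(F)\cap F_i=\emptyset$. Fix $i$. Given $F\in\mathcal A$ and $J\subseteq Z_i(F)$, obtain $F'$ from $F$ by adding $J$ to $F_i$. We claim that
$$J=\{u_i:u\in T,\ F'(u)=1\}.$$
Each element of $J$ equals $u_i$ for some $u\in Z(F)$, and then $F'(u)=1$. Conversely, if $u\in T$ and $F'(u)=1$, then $F'(u)\ne F(u)$, so $u_i\in J$.

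Hence $F'$ determines $J$ and $F$, and therefore $\sum_{F\in\mathcal A}2^{|Z_i(F)|}\le2^{6m}$. Since $j^6\le2^{11}2^j$ for all integers $j\geq0$, the arithmetic-geometric mean inequality gives
$$\sum_{F\in\mathcal A}|Z(F)|\le\sum_{F\in\mathcal A}\prod_{i=1}^6|Z_i(F)|\le\frac16\sum_{i=1}^6\sum_{F\in\mathcal A}|Z_i(F)|^6\le2^{6m+11}.\qquad\square$$

### 2.2 A Penalty Function with Non-Crossing Terms

For $u\in U$ let $a^1=(u_1,u_2)$, $a^2=(u_3,u_4)$, $a^3=(u_5,u_6)$ and $a^4=a^1$. For $r=1,2,3$, write $a^r=(\alpha,\beta)$ and $a^{r+1}=(\gamma,\delta)$. Put $v^{r,0}=a^{r+1}$ and
$$\begin{aligned}
z^r&=(\alpha+\gamma+\delta,\ \beta+\gamma+\delta),\\
v^{r,1}&=a^{r+1}-(z^r_1,0)=(-\alpha-\delta,\ \delta), &\quad v^{r,2}&=a^{r+1}-(0,z^r_1)=(\gamma,\ -\alpha-\gamma),\\
v^{r,3}&=a^{r+1}-(z^r_2,0)=(-\beta-\delta,\ \delta), &\quad v^{r,4}&=a^{r+1}-(0,z^r_2)=(\gamma,\ -\beta-\gamma).
\end{aligned}$$
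We give these vectors the *indices* $1,\dots,18$ as follows.

| 1–4 | 5 | 6 | 7–10 | 11 | 12 | 13–16 | 17 | 18 |
|---|---|---|---|---|---|---|---|---|
| $v^{3,4},\dots,v^{3,1}$ | $a^1$ | $z^1$ | $v^{1,4},\dots,v^{1,1}$ | $a^2$ | $z^2$ | $v^{2,4},\dots,v^{2,1}$ | $a^3$ | $z^3$ |

**Observation 1** *i) Each pair $(u_i,u_j)$ is determined by one of the eighteen vectors.*

*ii) $z^r-a^r$ is an integer linear function of $a^{r+1}$. For $l=1,\dots,4$, $v^{r,l}-v^{r,l-1}$ is an integer linear function of $z^r$.*

*iii) All eighteen vectors lie in the box $[-2m,3m-1]^2$.*

Let $M=5m$ and $N=M^2$. The affine map $\kappa(v)=M(v_1+2m)+(v_2+2m)+1$ is a bijection from this box to $[1,N]$. Let $w(u)\in[1,N]^{18}$ list the images of the eighteen vectors. By ii), every $w(u)$ satisfies fifteen equations
$$w_i-w_{i'}=\varphi(w_j),\tag{1}$$
one for each relation in ii). In each of them $|i-i'|=1$, and $\varphi(w_j)$ is an integer linear function of $\kappa^{-1}(w_j)$. For $w\in[1,N]^{18}$ define
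$$\Phi(w)=\sum_{(1)}\big(w_i-w_{i'}-\varphi(w_j)\big)^2+\big|\{i\in\{5,11,17\}:\kappa^{-1}(w_i)\notin[0,m-1]^2\}\big| .$$

The pairs of indices that occur together in an equation (1) form three lists:
$$\begin{aligned}
E_0:&\ \ \mathbf{(1,18)},(1,2),\mathbf{(2,18)},(2,3),\mathbf{(3,18)},(3,4),\mathbf{(4,18)},(4,5),\mathbf{(5,18)},(17,18),\mathbf{(5,17)};\\
E_1:&\ \ \mathbf{(5,11)},(5,6),\mathbf{(6,11)},(10,11),\mathbf{(6,10)},(9,10),\mathbf{(6,9)},(8,9),\mathbf{(6,8)},(7,8),\mathbf{(6,7)};\\
E_2:&\ \ \text{the list }E_1\text{ with 6 added to every index.}
\end{aligned}$$
We call the 18 bold pairs *long*. The other 15 are *short*, and they are the pairs $\{i,i'\}$ in (1). Within a list, each short pair leads from one long pair to the next, either by raising its left index by one or by lowering its right index by one.

A function of $w$ is *separable* if it has the form $\sum_i\psi_i(w_i)$. We write $\equiv$ for equality up to a separable function. For $t\in[1,N]$ let
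$$f_1(t)=N-t,\qquad f_2(t)=\lfloor (N-t)/M\rfloor .$$
Both functions vanish at $N$, and both decrease by 0 or 1 when $t$ increases by 1.

**Proposition 2** *i) $\Phi$ takes nonnegative integer values, and its zeros are exactly the points $w(u)$, $u\in U$.*

*ii) For each $F$ there is a separable function $H_F$ with $H_F(w(u))=S(F,u)$ for all $u\in U$.*

*iii) There are integers $c^{ij}_{\mu\nu}$, bounded by a polynomial in $m$, such that*
$$\Phi(w)\equiv-2\sum_{(i,j)\text{ short}}w_iw_j+\sum_{(i,j)\text{ long}}G_{ij}(w_i,w_j),\qquad G_{ij}(t,t')=\sum_{\mu,\nu\in\{1,2\}}c^{ij}_{\mu\nu}f_\mu(t)f_\nu(t').$$

**Proof:** i) Clearly $\Phi(w(u))=0$. If $\Phi(w)=0$, then $w$ agrees with some $w(u)$ at the indices 5, 11 and 17. The equations (1) then determine the entries for $z^r,v^{r,1},\dots,v^{r,4}$ in turn, so $w=w(u)$.

ii) Let $\chi_i$ be the indicator of $u_i\in F_i$. Then $S(F,u)=1-\sum_i\chi_i+2\sum_{i<j}\chi_i\chi_j$. By Observation 1 i), each term is a function of a single entry of $w(u)$. Extend these functions arbitrarily to $[1,N]$.

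iii) We have $t=N-f_1(t)$ and
$$\kappa^{-1}(t)=\big(3m-1-f_2(t),\ \ 3m-1-f_1(t)+Mf_2(t)\big).$$
So $t$ and each $\varphi(t)$ are integer combinations of $1,f_1(t),f_2(t)$. Expanding the squares in $\Phi$ gives the claim. $\square$

## 3 Production Time Windows

### 3.1 The MIP Formulation and Exact Linear Programs

Let $x_t$ be the production and $y_t$ the set-up variable of period $t$, and let $x^k_t$ be the part of $x_t$ used for order $k$. Storage costs can be absorbed into the production costs [14, Observation 2]. With $C=\sum_kD^k$, the problem $LS-U-TWP$ is
$$\begin{aligned}
\min\ &\textstyle\sum_tp_tx_t+\sum_tq_ty_t\\
&\textstyle\sum_{t=b^k}^{e^k}x_t^k=D^k&&\text{for all }k\\
&\textstyle x_t=\sum_{k:\,t\in[b^k,e^k]}x_t^k\le Cy_t&&\text{for all }t\\
&x^k_t\ge0,\quad y\in\{0,1\}^n .
\end{aligned}$$
Let $X$ be the set of feasible pairs $(x,y)$, and write $y(I)=\sum_{t\in I}y_t$. A binary vector $y$ is feasible exactly when every window contains a set-up. Its least production cost is
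$$c(y)=\sum_kD^k\min\{p_t:t\in[b^k,e^k],\ y_t=1\}.$$
For fixed orders and fixed $p$, let $\mathrm{OPT}(q)$ be the minimum of $c(y)+qy$ over the feasible $y$.

**Definition 1** *Fix the orders and all costs other than the set-up costs. Consider a linear program*
$$\min\Big\{\pi(\xi)+\sum_tq_ty_t(\xi):\xi\in Q\Big\},\tag{2}$$
*where the polyhedron $Q$ and the affine functions $\pi,y_1,\dots,y_n$ do not depend on $q$. It is* exact *if its value equals the optimal value of the lot-sizing problem for every $q\ge0$. Its* size *is the number of inequalities describing $Q$, including sign constraints. Variables and equations are not counted.*

An extended formulation of $\mathrm{conv}(X)$ gives an exact linear program for every $p$. Exactness is a weaker requirement, because $Q$ may depend on $p$ and need not represent all feasible solutions.

**Definition 2** *A vector $p$ is* unimodal *on an interval if it is first nonincreasing and then nondecreasing there; either part may be empty. It has* at most $j$ valleys *if $[1,n]$ splits into $j$ intervals on each of which it is unimodal.*

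For comparison, we restate the reformulation behind Theorem 8 of [14].

**Observation 2** *If $p$ has one valley, there is an exact linear program of size $O(n^2)$.*

Indeed, each set $\{t:p_t\le\tau\}$ is then an interval, and so is its intersection with a window, unless it is empty. Integrating over $\tau$ expresses $c(y)$ as a constant plus a nonnegative combination of terms $(1-y(J))^+$ over intervals $J$. Replace each such term by a variable $\eta_J\geq0$ with $\eta_J+y(J)\ge1$. Add $0\le y\le1$ and $y(I)\ge1$ for each distinct window $I$. The resulting system is totally unimodular.

### 3.2 A Formulation of Cubic Size

For $0\le i<j\le n+1$ let $W_{ij}$ be the total size of the orders with $i<b^k$ and $e^k<j$. For $i<t<j$ let $A_{itj}=W_{ij}-W_{it}-W_{tj}$. This is the total size of the orders with $i<b^k\le t\le e^k<j$. Let $\delta_{ij}=1$ if $(i,j)=(0,n+1)$, and $\delta_{ij}=0$ otherwise. Consider the system
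$$\mu_{ij}+\sum_{i<t<j}\lambda_{itj}=\delta_{ij}+\sum_{l>j}\lambda_{ijl}+\sum_{l<i}\lambda_{lij}\quad\text{for all }i<j,\qquad\lambda,\mu\ge0,\tag{3}$$
$$\sum_{i,j}\lambda_{itj}\le y_t\le1\quad\text{for all }t,\tag{4}$$
$$x_t=\sum_{i,j}A_{itj}\lambda_{itj}\quad\text{for all }t,\qquad\mu_{ij}=0\ \text{ if }W_{ij}>0.\tag{5}$$

**Proposition 3** *The system (3)-(5) is an extended formulation of $\mathrm{conv}(X)$ with $O(n^3)$ inequalities.*

**Proof:** Build a *tree* by starting from the pair $(0,n+1)$. Each pair $(i,j)$ that is reached either becomes a leaf ($\mu_{ij}=1$) or is split at some $t$ into $(i,t)$ and $(t,j)$ ($\lambda_{itj}=1$). Every tree satisfies (3). Each order is either *caught* by exactly one split, in the sense that $i<b^k\le t\le e^k<j$, or lies strictly inside exactly one leaf.

Every solution of (3) is a convex combination of trees. To see this, follow positive variables from $(0,n+1)$ to find a tree in the support, subtract the largest possible multiple of it, and repeat. Once the right-hand side for $(0,n+1)$ is zero, all variables vanish, by downward induction on $j-i$.

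Under (5), no order lies inside a leaf of any of these trees. Produce each order in the period that catches it. Together with any binary $y$ that equals 1 at the split periods, this is a point of $X$. By (4), the projection of (3)-(5) therefore lies in $\mathrm{conv}(X)$.

Conversely, take any objective $(p,q)$ and an optimal $y$. Split each pair at a cheapest set-up strictly inside it, and make it a leaf if there is none. Each order is then caught by a cheapest set-up in its window. So the projection attains the minimum over $X$ of every linear function, and it equals $\mathrm{conv}(X)$. $\square$

### 3.3 Instances with Periodic Set-ups

**Definition 3** *In a* block instance *the horizon is divided into* blocks *of $N$ consecutive periods. The blocks are grouped into eighteen nonempty* stretches *of consecutive blocks, one for each index. Every interval of $N$ periods inside a stretch is the window of a* base order. *Every other window contains a whole block. All production costs are positive.*

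For $w\in[1,N]^{18}$, let $y(w)$ have a set-up in the $w_i$-th period of each block of stretch $i$, and no other set-ups. This vector is feasible. Define
$$\sigma(y)=\sum_{I\text{ base window}}(y(I)-1).$$
For feasible $y$, $\sigma(y)$ is a nonnegative integer. It is zero exactly when $y=y(w)$ for some $w$, because two consecutive base windows of a stretch with one set-up each force $y_{t+N}=y_t$. Under $y(w)$, the base orders contribute a separable function of $w$ to the cost.

**Proposition 4** *Suppose that a block instance satisfies $c(y(w))\equiv\theta\,\Phi(w)$ for some $\theta>0$. Then there is a number $\bar q$ with the following property. Every linear program (2) whose value is $\mathrm{OPT}(q)$ for all $q\in[0,\bar q]^n$ has size at least $2^{-17}m^6-1$.*

**Proof:** We first construct finitely many positive vectors $q^u$ and $q^F$, which depend only on the instance. We take $\bar q$ larger than all their entries.

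*The vectors $q^u$.* For $u\in U$ write $y^u=y(w(u))$. Let $q^u_t=1$ where $y^u_t=1$, and let $q_t^u$ be very large elsewhere. Each block is a window, so no set-up of $y^u$ can be dropped. Thus $y^u$ is the only optimal set-up vector for $q^u$. It follows that $\mathrm{OPT}(q)=c(y^u)+qy^u$ for all $q$ near $q^u$.

*The vectors $q^F$.* Write $c(y(w))=\theta\Phi(w)+\Psi(w)$ with $\Psi$ separable. By Proposition 2 i) and ii), there is an $\varepsilon>0$ such that $\theta\Phi(w)+\varepsilon H_F(w)\ge0$ for all $F$ and $w$. The first block of stretch $i$ contains the $w_i$-th unit vector as part of $y(w)$, so every separable function of $w$ is a linear function of $y(w)$. Choose a linear function $\ell_F$ with $\ell_F(y(w))=\varepsilon H_F(w)-\Psi(w)$. For large $\Lambda$,
$$c(y)+\ell_F(y)+\Lambda\sigma(y)\ge0\quad\text{for all feasible }y.$$
Write $\ell_F(y)+\Lambda\sigma(y)=q^Fy-d_F$. Every period lies in a base window, so $q^F>0$ for large $\Lambda$. We obtain
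$$\mathrm{OPT}(q^F)\ge d_F,\qquad c(y^u)+q^Fy^u-d_F=\varepsilon S(F,u)\quad\text{for all }u\in U.\tag{6}$$

*The factorization.* Take a linear program as in the statement, with inequalities $g_l(\xi)\ge0$ for $l=1,\dots,R$. Let $\xi^u$ be an optimal solution for $q^u$. For all $q$ near $q^u$,
$$\pi(\xi^u)+q\,y(\xi^u)\ge\mathrm{OPT}(q)=c(y^u)+qy^u,$$
with equality at $q=q^u$. Both sides are affine in $q$, so $y(\xi^u)=y^u$ and $\pi(\xi^u)=c(y^u)$.

By (6), the affine function $\pi(\xi)+q^Fy(\xi)-d_F$ is nonnegative on $Q$ and takes the value $\varepsilon S(F,u)$ at $\xi^u$. By the affine form of Farkas' lemma [13, Corollary 7.1h], it agrees on $Q$ with $\alpha_{F0}+\sum_l\alpha_{Fl}\,g_l(\xi)$ for some $\alpha_{F0},\dots,\alpha_{FR}\ge0$. Hence
$$\varepsilon S(F,u)=\alpha_{F0}+\sum_{l=1}^R\alpha_{Fl}\,g_l(\xi^u).$$
Proposition 1 now gives $R+1\ge2^{-17}m^6$. $\square$

### 3.4 Arranging the Blocks

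It remains to build block instances with $O(1)$ blocks and $c(y(w))\equiv\theta\Phi(w)$. Both of our constructions use the following layout.

We process the lists $E_0,E_1,E_2$ in this order, one pair at a time. For list $E_r$ we keep two sequences of blocks. The sequence $L_r$ grows to the right, and the sequence $R_r$ grows to the left.

- For a short pair that raises the left index from $i$ to $i+1$, add to $L_r$ a block of index $i$ and then one of index $i+1$.
- For a short pair that lowers the right index from $j$ to $j-1$, add to $R_r$ a block of index $j$ and then one of index $j-1$.
- For a long pair $(i,j)$, add blocks of index $i$ to $L_r$ and blocks of index $j$ to $R_r$, as specified in Sections 3.5 and 3.6.

The horizon is the concatenation
$$L_0\;L_1\;R_1\;L_2\;R_2\;R_0 .$$
From left to right, these six sequences run through the indices 1–5, 5–6, 7–11, 11–12, 13–17 and 17–18. So the blocks of each index form a stretch, and we add the base orders, each of size one.

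Give the blocks *ranks* $1,2,\dots$ in the order of their creation. All unit costs in a block of rank $\rho$ will lie between $3\rho-1$ and $3\rho+1$, so a lower rank always means a cheaper block. The ranks increase along $L_0L_1$ and along $L_2$. They decrease along $R_1$ and along $R_2R_0$. If a block of $L_r$ and a block of $R_r$ are created one after the other, then all blocks between them are created later.

We now describe a *product gadget*. Let $B$ and $B'$ be blocks with indices $i$ and $j$ and ranks $\rho$ and $\rho+1$, and suppose that all blocks between them have higher rank. Let $g$ be a function on $[1,N]$, and let $\theta>0$ satisfy $\theta|g|\le1$. Give every period of $B$ the unit cost $3\rho$. Give the $t$-th period of $B'$ the unit cost $3(\rho+1)+\theta g(t)$. There are two versions.

(a) $B$ lies to the left of $B'$, and $f\in\{f_1,f_2\}$. For each $t\in[2,N]$ with $f(t-1)-f(t)=1$, add a unit order whose window runs from the $t$-th period of $B$ to the last period of $B'$.

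(b) $B$ lies to the right of $B'$, and $f(t)=t-1$. For each $t\in[1,N-1]$, add a unit order whose window runs from the first period of $B'$ to the $t$-th period of $B$.

**Observation 3** *Under $y(w)$, the orders of a product gadget have total cost $\equiv\theta f(w_i)g(w_j)$.*

In both versions, exactly $f(w_i)$ of the windows miss the set-up in $B$. These orders are produced in $B'$ at unit cost $3(\rho+1)+\theta g(w_j)$. The others are produced in $B$ at unit cost $3\rho$.

For each short pair we place a product gadget on its two adjacent blocks. In $L_r$ we use version (a) with $f(t)=N-t$ and $g(t)=2t$. In $R_r$ we use version (b) with $g(t)=-2t$. In both cases the cost is $\equiv-2\theta w_iw_j$, which is $\theta$ times the term of this pair in Proposition 2 iii). The unit costs within these blocks are nondecreasing in $L_r$ and nonincreasing in $R_r$.

Finally, we can lengthen the horizon by appending periods that lie in no window and repeat the last unit cost. If their set-up costs are fixed at zero, an exact linear program for the longer instance becomes one for the original instance. So it is enough to construct instances with $n$ equal to a fixed multiple of $m^2$.

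### 3.5 Linearly Many Unit Orders

**Theorem 5** *For every sufficiently large $n$ there is an instance of $LS-U-TWP$ with $n$ periods and a fixed vector $p>0$ such that:*

*i) there are at most $2n$ orders, all of size one;*

*ii) the windows can be partitioned into at most 88 non-inclusive families;*

*iii) every exact linear program has size $\Omega(n^3)$.*

**Proof:** Treat a long pair $(i,j)$ of $E_r$ as follows. For each of the four choices of $(\mu,\nu)$, add a block $B$ of index $i$ to $L_r$ and then a block $B'$ of index $j$ to $R_r$. Place on them a product gadget (a) with $f=f_\mu$ and $g=c^{ij}_{\mu\nu}f_\nu$. Use one sufficiently small $\theta>0$ for all gadgets.

Every window of a gadget contains its block $B'$, so this is a block instance. By Observation 3 and Proposition 2 iii), $c(y(w))\equiv\theta\Phi(w)$.

There are $15+4\cdot18=87$ gadgets and 174 blocks, so $n=174N=4350m^2$. Proposition 4 gives iii). There are at most $n$ base orders and at most $87N=n/2$ other orders, which gives i). The base windows all have the same length, and the windows of any one gadget share an endpoint. Each of these 88 families is therefore non-inclusive, which gives ii). $\square$

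### 3.6 Production Costs with Three Valleys

In the last construction the unit costs rise and fall inside the blocks of the long pairs. We now move this irregularity from the costs to the order sizes.

**Theorem 6** *For every sufficiently large $n$ there is an instance of $LS-U-TWP$ with $n$ periods and a fixed vector $p>0$ such that:*

*i) there are $O(n^2)$ orders, with integer sizes bounded by a polynomial in $n$;*

*ii) $p$ has at most three valleys;*

*iii) every exact linear program has size $\Omega(n^3)$.*

**Proof:** Let $\Gamma\geq1$ be an integer, polynomially bounded in $m$, such that $|G_{ij}|\le\Gamma$ for all long pairs. Put $\theta=1/(16N\Gamma)$, and treat the short pairs as in Section 3.4.

For a long pair $(i,j)$ of $E_r$, add a block $B$ of index $i$ to $L_r$. Then add two blocks of index $j$ to $R_r$, first $B'$ and then $B''$. The three ranks are $\rho,\rho+1,\rho+2$. The block $B''$ lies between $B$ and $B'$, and every other block between them has a higher rank. Put
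$$P=3(\rho+2),\qquad\omega(t')=\frac{4N}{2N-t'}\quad\text{for }t'\in[1,N].$$
The function $\omega$ is increasing, and $2<\omega\le4$. The unit costs are $3\rho$ throughout $B$, $P$ throughout $B''$, and $P-\omega(t')$ in the $t'$-th period of $B'$. They lie in the ranges prescribed by the ranks.

For $t,t'\in[1,N]$ define
$$V(t,t')=\frac{N-t-\theta\,G_{ij}(t,t')}{\omega(t')},\qquad V(t,N+1)=0 .$$
Since $f_1(N)=f_2(N)=0$, we also have $V(N,t')=0$. For each $t\in[2,N]$ and $t'\in[1,N]$, add an order whose window runs from the $t$-th period of $B$ to the $t'$-th period of $B'$. Its size is
$$D_{tt'}=V(t-1,t')-V(t,t')-V(t-1,t'+1)+V(t,t'+1).$$

These sizes are positive. The terms without $\theta$ contribute $1/(4N)$ if $t'<N$, and $1/4$ if $t'=N$. The terms with $\theta$ contribute at most $2\theta\Gamma=1/(8N)$ in absolute value. Every new window contains $B''$, so we again have a block instance.

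Under $y(w)$, the order $(t,t')$ is produced

- in $B$ at unit cost $3\rho$, if $t\le w_i$;
- in $B'$ at unit cost $P-\omega(w_j)$, if $t>w_i$ and $t'\ge w_j$;
- in $B''$ at unit cost $P$, otherwise.

By telescoping, the orders of the second kind have total size $V(w_i,w_j)$. So, up to a function of $w_i$ alone, the orders of this long pair cost
$$-\omega(w_j)\,V(w_i,w_j)=\theta\,G_{ij}(w_i,w_j)-(N-w_i).$$
Summing over all pairs gives $c(y(w))\equiv\theta\Phi(w)$.

Now multiply all order sizes by $4N/\theta$. They become polynomially bounded integers, which gives i), and we have $c(y(w))\equiv4N\Phi(w)$. There are $2\cdot15+3\cdot18=84$ blocks, so $n=2100m^2$, and Proposition 4 gives iii).

The unit costs are nondecreasing inside each block of an $L_r$ and nonincreasing inside each block of an $R_r$. By the order of the ranks, $p$ is therefore nondecreasing on $L_0L_1$, unimodal on $R_1L_2$, and nonincreasing on $R_2R_0$. This gives ii). $\square$

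Combining Theorem 5 with Proposition 3, we obtain the exact order of growth.

**Corollary 7** *The largest extension complexity of $\mathrm{conv}(X)\subseteq\mathbb R^{2n}$, over all $n$-period instances of $LS-U-TWP$, is $\Theta(n^3)$. The same is true over instances with at most $2n$ unit orders.*

## 4 Delivery Time Windows

Let $s_t$ be the stock at the end of period $t$, with $s_0=s_n=0$. Let $o^k_t$ be the amount of order $k$ delivered in period $t\in[b^k,e^k]$. The problem $LS-U-TWD$ is
$$\begin{aligned}
\min\ &\textstyle\sum_tp_tx_t+\sum_th_ts_t+\sum_tq_ty_t\\
&\textstyle s_{t-1}+x_t=\sum_{k:\,t\in[b^k,e^k]}o_t^k+s_t,\quad x_t\le Cy_t&&\text{for all }t\\
&\textstyle\sum_{t=b^k}^{e^k}o^k_t=D^k&&\text{for all }k\\
&x,s,o\ge0,\quad y\in\{0,1\}^n .
\end{aligned}$$

### 4.1 The Lower Bound with Wagner-Whitin Costs

**Theorem 8** *Theorems 5 and 6 also hold for $LS-U-TWD$, with a fixed constant storage cost $h>0$ that satisfies $p_t+h\ge p_{t+1}$ for all $t$.*

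**Proof:** Take either block instance, and let $\bar q$ be given by Proposition 4. Choose $h>n\bar q+C\max_tp_t$. Then the Wagner-Whitin condition holds. Let $q\in[0,\bar q]^n$.

If some window contains no set-up, at least one unit must be stored for at least one period. This costs more than setting up in every period and producing each order inside its window. So every window contains a set-up in an optimal solution. As $h>\max_tp_t$, an optimal solution then holds no stock.

Solutions without stock are exactly the solutions for production windows. Hence the optimal value is $\mathrm{OPT}(q)$ for all $q\in[0,\bar q]^n$, and Proposition 4 applies. The horizon can be lengthened as before. $\square$

### 4.2 A Formulation of Cubic Size

We keep (3) and (4), but an order may now also be served from the left endpoint $i$ of its pair. Let $d_{be}$ be the total size of the orders with window $[b,e]$. For $1\le i<b\le t\le n$, a new variable $\zeta_{itb}$ gives the amount moved to period $i$ from orders that start in $b$ and are caught by a split $(i,t,j)$. The variable $\eta_{ib}$ is the total amount produced in $i$ and delivered in $b>i$. We replace (5) by
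$$\begin{aligned}
&0\le\zeta_{itb}\le\sum_{j>t}\lambda_{itj}\sum_{e=t}^{j-1}d_{be},\qquad\mu_{0j}=0\ \text{ if }W_{0j}>0,\\
&\eta_{ib}=\sum_{t\ge b}\zeta_{itb}+\sum_{j>b}\mu_{ij}\sum_{e=b}^{j-1}d_{be},\\
&x_t=\sum_{i,j}A_{itj}\lambda_{itj}-\sum_{i,b}\zeta_{itb}+\sum_{b>t}\eta_{tb},\qquad s_t=\sum_{i\le t<b}\eta_{ib}.
\end{aligned}\tag{7}$$

**Proposition 9** *The system (3), (4), (7) has $O(n^3)$ inequalities. For all $p$, $q$ and $h\ge0$, the minimum of $px+hs+qy$ over it is the optimal value of $LS-U-TWD$.*

**Proof:** For a single tree and binary $y$, the system describes the following feasible plan. An order caught by $(i,t,j)$ is produced and delivered in $t$, except that part or all of it may be produced in $i\geq1$ and delivered in $b^k$. An order inside a leaf $(i,j)$ is produced in $i$ and delivered in $b^k$. Any left endpoint $i\ge1$ is a split period, so it has a set-up.

For a general solution, decompose $(\lambda,\mu)$ into trees as in Proposition 3. Share each $\zeta_{itb}$ among the trees in proportion to their contributions to its upper bound. This shows that every solution is a convex combination of feasible plans.

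It remains to represent an optimal plan. Put $\bar h_t=h_1+\dots+h_{t-1}$. As $h\ge0$, the least unit cost of serving order $k$ from a period $t\le e^k$ is
$$p_t-\bar h_t+\max(\bar h_t,\bar h_{b^k}).$$
Take an optimal $y$. Disregard each set-up $t$ for which an earlier set-up $t'$ has $p_{t'}-\bar h_{t'}\le p_t-\bar h_t$. This raises the cost of no order, and $p_t-\bar h_t$ is strictly decreasing along the remaining set-ups. Build a tree from these set-ups by always splitting at one with the least $p_t$.

Suppose that order $k$ is caught by $(i,t,j)$. Every remaining set-up strictly between $i$ and $j$ costs at least $p_t$ per unit. If $i\ge1$, then $i$ is the best of those in $[1,i]$. So $t$ or $i$ is a best source, and the choice depends only on $i$, $t$ and $b^k$.

If instead order $k$ lies inside a leaf $(i,j)$, then $i\ge1$ by feasibility, and $i$ is a best source. Thus an optimal plan is represented. $\square$

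Together with Theorem 8, this shows that the worst-case size for $LS-U-TWD$ with nonnegative storage costs is $\Theta(n^3)$.

## 5 Concluding Remarks

One valley allows a quadratic linear program, and three valleys can force a cubic one. We have not settled the case of two valleys. Our argument uses three nested lists of pairs that meet in a triangle, and the layout of Section 3.4 then has two peaks.

The smallest number of non-inclusive families that forces cubic size also remains open. It is at least 2 by [14] and at most 88 by Theorem 5. We also do not know whether three valleys are enough when there are only $O(n)$ orders.

The constants in our lower bounds are very small, so the results are asymptotic and say little about horizons of practical length. They concern exact linear programs. They give no lower bound on the running time of algorithms, and they leave room for smaller formulations that are only approximately tight.
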